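# Outcome-Blind Weighting for General Treatment Effects with a Propensity Score in the Barron Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network weighting estimators of average, quantile and other treatment effects fit only the propensity score, so the outcomes play no part in constructing the weights. We ask what this costs. Let the logit of the propensity score lie in a Barron ball of order $m$ on $[0,1]^p$, and let the outcome regression have Hölder smoothness $s\ge0$. With uniform confounders, the best outcome-blind weights estimate a mean potential outcome at the exact rate $\max\{n^{-1/2},n^{-(p+4\theta)/(4p+4\theta)}\}$, where $\theta=m+2s$. They attain the root-$n$ rate if and only if $p\le 2m+4s$, although the unrestricted minimax rate is root-$n$ in every dimension. Above this threshold, every nonnegative weighting scheme fails at a generic fixed distribution, for quantile and asymmetric least squares effects as well. Adding one outcome-dependent linear term to the objective function restores efficiency.

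## 1 Introduction

Under unconfoundedness, many treatment effects (TEs) can be estimated by minimizing a weighted loss, with weights computed from the confounders and treatments alone. Such *outcome-blind* weights separate design from analysis (Rubin, 2008), and one set of weights serves every outcome and every loss. Series-based weights are efficient when the nuisance functions are smooth enough relative to the dimension (Hirano, Imbens and Ridder, 2003; Ai et al., 2021).

Chen, Liu, Ma and Zhang (2020), henceforth CLMZ, estimate the propensity score (PS) by an artificial neural network (ANN). They place its logit in the class of Barron (1993), where the rate $o_P(n^{-1/4})$ is available in every fixed dimension, and prove efficiency of the resulting inverse probability weighting (ANN-IPW) estimator. Their only explicit condition on the outcome regression is boundedness. That function also enters a high-level approximation condition, their Assumption 5. This raises a question: can *any* outcome-blind weights turn a Barron condition on the PS into root-$n$ estimation?

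In this paper, we show that they can do so only in low dimension, and we find the exact minimax rate when they cannot. Its exponent decreases to $1/4$ as the dimension grows. The lower bound covers all weights, so no architecture, penalty, undersmoothing or balancing step avoids it. It extends to estimators that are polynomials of moderate degree in the outcomes. Yet the model always admits a root-$n$ estimator that uses the outcomes more freely.

This gap may be unexpected. Conditionally on the confounders and treatments, estimators affine in the outcomes are nearly minimax over convex regression classes (Donoho, 1994; Armstrong and Kolesár, 2021). A conditional analysis, however, cannot benefit from restrictions on the PS (Robins and Ritov, 1997). When both nuisance functions are Hölder, estimators linear in the outcomes can reach the root-$n$ rate under minimal smoothness (Newey and Robins, 2018). Linear methods are known to be suboptimal for estimating whole functions (Donoho and Johnstone, 1998; Parhi and Nowak, 2023), and Bickel and Ritov (2003) study the limits of plugging one estimator into many functionals. Here the target is a single number, and the weights may be arbitrary nonlinear functions of the treatment data. We know of no earlier lower bound for this problem. One ingredient of ours is the $\chi^2$-matrix inequality of Derumigny and Schmidt-Hieber (2023).

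On the positive side, the closest work is Wang and Shah (2024), who obtain root-$n$ estimation with a sparse logistic PS and an arbitrary outcome regression. Related one-sided results are due to Bradic et al. (2019), Hirshberg and Wager (2021) and Gu et al. (2026). Our outcome-assisted estimator adapts the construction of Wang and Shah to the Barron class and to general losses. Our main contribution is to show that this use of the outcomes is necessary, and to determine exactly what is lost without it.

Section 2 defines the function classes and Section 3 the estimators. Section 4 states the results, Section 5 treats inference, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Barron class

Let $\mathcal X=[0,1]^p$ and fix $m\ge1$. Define
$$\|f\|_{\mathcal F}:=\inf\Big\{\int(1+|a|_1)^m\,d|\nu|(a):\ f(x)=\int e^{ia^\top x}d\nu(a)\ \text{ on }\mathcal X\Big\},$$
where $\nu$ ranges over complex measures. The Barron class $\mathcal F_p^m$ consists of the real functions of finite norm. It is a Banach space, and
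$$\|f\|_\infty\le\|f\|_{\mathcal F},\qquad \|f_1f_2\|_{\mathcal F}\le\|f_1\|_{\mathcal F}\|f_2\|_{\mathcal F},$$
the latter because the weight $(1+|a|_1)^m$ is submultiplicative.

For $s\ge0$, let $\|f\|_{\mathcal C^s}$ be the Hölder norm. This is the maximum of the sup norms of the derivatives of order at most $\lfloor s\rfloor$ and, for noninteger $s$, the Hölder constants of those of order $\lfloor s\rfloor$. The space $\mathcal C^0$ consists of all bounded measurable functions.

## 3 Parameters of interest and estimators

Fix one treatment level. Let $D$ be its indicator and $Y^*$ its potential outcome, so that $Y=Y^*$ when $D=1$. The target is
$$\beta^*:=\arg\min_\beta\ \mathbb E\,\mathcal L(Y^*-\beta).$$
TEs are differences of these parameters across levels. Write $\pi(x)=\mathbb P(D=1\mid X=x)=L(g(x))$, where $L$ is the logistic function, and put $w=1/\pi$.

**Assumption 1.** The $n$ observations are i.i.d., $X\in\mathcal X$, and $Y^*\perp D\mid X$.

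**Assumption 2.** $\|g\|_{\mathcal F}\le B$ for a fixed $B>0$.

**Assumption 3.** The loss $\mathcal L$ is convex. Its right derivative $\mathcal L'$ takes both signs and grows at most linearly.

Assumption 3 covers the squared, quantile and asymmetric squared losses. Since $w=1+e^{-g}$, Assumption 2 gives $\|w\|_{\mathcal F}\le B_1:=1+e^B$.

### 3.1 Outcome-blind estimators

The *design* $\mathcal D$ consists of $(X_i,D_i)_{i\le n}$ and an independent random element $U$. Weights $\omega_1,\dots,\omega_n$ are *outcome-blind* if they are functions of $\mathcal D$, with $\omega_i=0$ when $D_i=0$. Nonnegative weights define
$$\hat\beta\in\arg\min_\beta\sum_{i=1}^n\omega_i\mathcal L(Y_i-\beta).\tag{3.1}$$
Here we normalize the weights to sum to one whenever some $D_i=1$. The ANN-IPW estimator has this form under any tuning rule based on the design.

For the squared loss we consider more general estimators. Let $\mathcal T_q$ be the class of polynomials of degree at most $q$ in the outcomes, with coefficients that are functions of $\mathcal D$. The class $\mathcal T_1$ contains all outcome-blind weighting estimators with signed weights. These include matching, and doubly robust estimators whose outcome model is a linear smoother.

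### 3.2 An outcome-assisted estimator

Split the sample into three equal folds with empirical measures $P_1,P_2,P_3$, and let $P_n$ be that of the full sample. On the first fold, choose
$$\hat w\ \text{ to minimize }\ P_1(Dv^2-2v)\ \text{ over }\ \{v:\|v\|_{\mathcal F}\le B_1,\ v\ge1\},\tag{3.2}$$
up to an error $1/n$. One can take $\hat w$ to be a one-hidden-layer network with cosine activation. As in Kallus, Mao and Uehara (2024), we localize at a preliminary estimate $\tilde\beta$, here a minimizer of $P_1\{D\hat w\mathcal L(Y-\beta)\}$.

Let $\mathcal G=\{f:\|f\|_{\mathcal F}\le1,\ P_nf^2\le n^{-2/5}\}$, and let $C_0$ be the constant in Assumption 4 below. Assign numbers $\hat\tau_i\in[-C_0,C_0]$ to the units of the third fold by minimizing $P_3\hat\tau^2$ subject to
$$\sup_{f\in\mathcal G}\big|P_3(\hat\tau f)-P_2\{D\mathcal L'(Y-\tilde\beta)f\}\big|\le\frac1{\sqrt n\log n}.\tag{3.3}$$
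Set $\hat\tau=0$ if this is infeasible. Rotating the folds gives every unit a pair $(\hat w_i,\hat\tau_i)$. Define
$$\hat\beta^+\in\arg\min_\beta\sum_{i=1}^n\big\{D_i\hat w_i\mathcal L(Y_i-\beta)+\beta\,(D_i\hat w_i-1)\hat w_i\hat\tau_i\big\},$$
with an arbitrary value if no minimizer exists. This objective differs from that in (3.1) by one linear term.

## 4 Large sample properties of estimators

We compare the estimators on a model $\mathcal P$ indexed by $(g,\mu)$:
$$X\sim\mathrm{Uniform}(\mathcal X),\qquad\|g\|_{\mathcal F}\le B,\qquad Y^*=\mu(X)+\xi,\qquad\|\mu\|_{\mathcal C^s}\le1.$$
Here $\xi\sim N(0,1)$ is independent of $(X,D)$. Outcomes at other treatment levels are independent standard normal variables, which we absorb into $U$. Lower bounds on $\mathcal P$ apply to every larger model. Put
$$\theta:=m+2s,\qquad\gamma:=\min\Big\{\frac12,\ \frac{p+4\theta}{4(p+\theta)}\Big\}.$$

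### 4.1 Exact rates for average effects

For the squared loss, let $\mathcal R_n(\mathcal T):=\inf_{T\in\mathcal T}\sup_{\mathcal P}\{\mathbb E(T-\beta^*)^2\}^{1/2}$.

**Theorem 1.** *Fix $p,m,s,B$. For all large $n$, with constants depending only on these four numbers:*

*(i) $\mathcal R_n(\text{all estimators})\asymp n^{-1/2}$;*

*(ii) $\mathcal R_n(\mathcal T_1)\asymp n^{-\gamma}$;*

*(iii) $\mathcal R_n(\mathcal T_q)\ge c\,n^{-\gamma}/q$ for every $q\ge1$.*

*In particular, outcome-blind weights attain the root-$n$ rate if and only if $p\le2m+4s$.*

The proof is in Appendix B. CLMZ use $m=2$ for ReLU networks. With a bounded outcome regression, the threshold is then four confounders, and with ten the best outcome-blind rate is $n^{-3/8}$. By (iii), a root-$n$ polynomial estimator must have degree at least of order $n^{1/2-\gamma}$.

The mechanism is as follows. A Barron function can contain $M\asymp\sqrt nR^{-m}$ sinusoids of amplitude $n^{-1/2}$, hidden among $R^p\gg n$ frequencies. The treatment data cannot locate them. Correcting for every frequency costs variance $R^p/n^2$. Ignoring them costs squared bias $R^{-2s}M/n$ when $\mu$ uses the same frequencies. The outcomes reveal which frequencies matter, but outcome-blind weights must pay one of the two costs.

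### 4.2 Failure at fixed distributions for general TEs

A minimax bound allows the unfavorable law to change with $n$, and a large mean squared error can come from rare events. The next theorem shows that neither explains the gap. Give $\mathcal P$ the norm topology of $\mathcal F_p^m\times\mathcal C^s$. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, such a set is dense.

**Theorem 2.** *Suppose that $p>2m+4s$ and Assumption 3 holds. There is $c>0$, depending only on $\mathcal L$, with the following property. For every sequence of estimators of the form (3.1), the laws in $\mathcal P$ at which*
$$\limsup_{n\to\infty}\mathbb P\big(|\hat\beta-\beta^*|>n^{-\gamma'}\big)\ge c\quad\text{for all }\gamma'>\gamma$$
*form a residual set. At each of these laws, $\sqrt n(\hat\beta-\beta^*)$ is not bounded in probability.*

**Corollary.** *Fix $m,s,B$ and let $p\to\infty$ at any speed. For every $\delta>0$, we have $\mathcal R_n(\mathcal T_1)\ge n^{-1/4-\delta}$ for large $n$. Under Assumption 3, every estimator (3.1) satisfies*
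$$\liminf_n\ \sup_{\mathcal P}\ \mathbb P(|\hat\beta-\beta^*|>n^{-1/4-\delta})>0.$$

Both results are proved in Appendix C.

**Remark 1.** With a binary treatment and any of the three standard losses, the laws in $\mathcal P$ satisfy Assumptions 1, 2, 4 and 6 of CLMZ. Their Assumption 3 concerns tuning. Hence their Assumption 5 cannot be dropped, or replaced by Hölder smoothness of order $s<(p-2m)/4$.

**Remark 2.** The weights attaining Theorem 1(ii) are signed and use the known law of $X$. We do not claim that this rate is attainable with nonnegative weights or an arbitrary unknown law of $X$. The lower bounds concern the full Barron ball, not the mixed smoothness ball that CLMZ also study.

### 4.3 Properties of the outcome-assisted estimator

We now allow $X$ to have any distribution $F_X$, and the law of the data to change with $n$. Let $Z(\beta)=\mathcal L'(Y^*-\beta)$ and $\mathcal E(x,\beta)=\mathbb E\{Z(\beta)\mid X=x\}$.

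**Assumption 4.** We have $p=o(\sqrt{\log n})$. There are fixed $c_0,C_0>0$ such that, for $|\beta-\beta^*|\le c_0$:

(i) $\mathbb E\{Z(\beta)^4\mid X\}\le C_0^4$;

(ii) $\|\mathcal E(\cdot,\beta)-\mathcal E(\cdot,\beta^*)\|_\infty\le C_0|\beta-\beta^*|$;

(iii) $\mathbb EZ(\beta)=-H(\beta-\beta^*)\{1+o(1)\}$ as $\beta\to\beta^*$, uniformly in $n$, where $H\ge c_0$.

The growth condition on $p$ is that of Assumption 3′ in CLMZ. Conditions (i)–(iii) hold uniformly on $\mathcal P$ and require no smoothness in $x$.

**Theorem 3.** *Under Assumptions 1–4, $\hat\beta^+-\beta^*=O_P(n^{-1/2})$. Suppose also that*
$$\inf_{\|f\|_{\mathcal F}\le\sqrt n}\|\pi\,\mathcal E(\cdot,\beta^*)-f\|_{L^2(dF_X)}\to0.\tag{4.1}$$
*Then*
$$\sqrt n(\hat\beta^+-\beta^*)=H^{-1}\sqrt n\,P_nS+o_P(1),\qquad S:=DwZ(\beta^*)-(Dw-1)\mathcal E(X,\beta^*).$$

The proof is in Appendix D. Condition (4.1) is automatic for a fixed law, since trigonometric polynomials of period 3 are dense in $L^2(dF_X)$. The function $H^{-1}S$ is the efficient influence function (Ai et al., 2021). Thus $\hat\beta^+$ is efficient at every law at which Theorem 2 shows an outcome-blind estimator to fail.

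## 5 Statistical inference

Let $\hat S_i(\beta)=D_i\hat w_i\mathcal L'(Y_i-\beta)-(D_i\hat w_i-1)\hat w_i\hat\tau_i$. Suppose that Assumptions 1–4 and (4.1) hold, and that $\mathbb ES^2$ is bounded away from zero. Appendix D shows that the set
$$\Big\{\beta:\ \Big|\sum_i\hat S_i(\beta)\Big|\le z\Big(\sum_i\hat S_i(\beta)^2\Big)^{1/2}\Big\}$$
covers $\beta^*$ with probability tending to $\mathbb P(|N(0,1)|\le z)$. No estimate of $H$ is needed, so quantile effects require no density estimation.

## 6 Conclusion

A Barron condition on the propensity score suffices for efficient estimation of general treatment effects in every fixed dimension. Once $p>2m+4s$, no weights computed from the design alone can deliver even the root-$n$ rate throughout the model. One must then restrict the outcome regression further or let the outcomes guide the adjustment. Our results are statistical: we make no claim that (3.2) and (3.3) can be solved quickly when $p$ is large.

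# Appendix

We write $P$ for expectation over one observation, $\mathbb G_n=\sqrt n(P_n-P)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(dF_X)$. Constants $c,C$ never depend on $n$. They do not depend on $p$ in Lemmas 1(i), 1(ii), 2 and 3 or in Appendix D. Elsewhere $p$ is fixed.

## A Key lemmas

### A.1 Fourier expansions and empirical processes

**Lemma 1.** *(i) Let $\chi(y)=\prod_l\chi_l(y_l)$, where each $\chi_l\in C_c^\infty(0,1)$ has derivatives up to order $\lceil m\rceil+2$ bounded by a fixed constant. The Fourier coefficients $c_k$ of $\chi f$ on $[0,1]^p$ satisfy*
$$\sum_{k\in\mathbb Z^p}(1+|k|_1)^m|c_k|\le C^p\|f\|_{\mathcal F}.\tag{A.1}$$

*(ii) Every $f\in\mathcal F_p^m$ agrees on $\mathcal X$ with a real-valued series $\sum_kc_ke^{2\pi ik^\top x/3}$ satisfying (A.1).*

*(iii) Under Assumption 2, $\|\pi\|_{\mathcal F}\le C(p,m,B)$.*

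*Proof.* (i) For $f=e^{ia^\top y}$, integration by parts gives $|c_k|\le C^p\prod_l(1+|k_l-a_l/2\pi|)^{-m-2}$. Also $1+|k|_1\le(1+|a|_1)\prod_l(1+|k_l-a_l/2\pi|)$. Sum over $k$ and integrate with respect to $|\nu|$.

(ii) Extend $f$ to $\mathbb R^p$ by a nearly optimal $\nu$. Apply (i) to $y\mapsto f(3y-\mathbf 1)$, with $\chi_l=1$ on $[1/3,2/3]$, and take real parts.

(iii) This is the classical Wiener–Lévy argument. For a series as in (ii), write $|f|_m$ for the left side of (A.1) and $|f|_0=\sum|c_k|$. Split $g=g_1+g_2$, where $g_1$ is a real trigonometric polynomial of bounded degree and $|g_2|_0\le1$. Since $L$ is bounded and analytic on $|\operatorname{Im}z|\le2$, we have $|L^{(j)}|\le Cj!\,2^{-j}$ on $\mathbb R$.

Fix an integer $r>m+p$. The derivatives of $L^{(j)}(g_1)/j!$ up to order $r$ are at most $C(1+j)^r2^{-j}$, and hence so is its norm $|\cdot|_m$. Moreover, $|g_2^j|_m\le j^m|g_2|_m|g_2|_0^{j-1}$ for $j\ge1$. Now sum the Taylor series $L(g)=\sum_jL^{(j)}(g_1)g_2^j/j!$. ∎

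Let $\mathcal G^*=\{f:\|f\|_{\mathcal F}\le1,\ \|f\|\le2n^{-1/5}\}$.

**Lemma 2.** *Let $(X_i,Z_i)$ be i.i.d. with $X_i\in\mathcal X$.*

*(i) $\mathbb E\sup_{\|f\|_{\mathcal F}\le1}\{\mathbb G_n(Zf)\}^2\le C^p\,\mathbb EZ^2$.*

*(ii) If $\mathbb E(Z^4\mid X)\le C$ and $p=o(\sqrt{\log n})$, then $\mathbb E\sup_{f\in\mathcal G^*}|\mathbb G_n(Zf)|=o(1/\log n)$.*

*The same bounds hold on any fold of size proportional to $n$.*

*Proof.* By symmetrization it suffices to bound $\sup_f|\varepsilon^\top z_f|$, where $\varepsilon$ is a vector of random signs and $z_f=n^{-1/2}(Z_if(X_i))_{i\le n}$. Let $z_k$ be the vector corresponding to $e^{2\pi ik^\top x/3}$, and let $\Pi$ be an orthogonal projection determined by the data.

Given the data, the real and imaginary parts of $\varepsilon^\top(I-\Pi)z_k$ are sub-Gaussian with variance proxy at most $P_nZ^2$. The maximum modulus over $2^j\le|k|_\infty<2^{j+1}$ therefore has $L^2$ norm at most $C\{p(j+1)\mathbb EZ^2\}^{1/2}$. Summing over blocks gives, for $K\ge1$,
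$$\Big\|\sup_{|k|_\infty\ge K}\frac{|\varepsilon^\top(I-\Pi)z_k|}{(1+|k|_1)^m}\Big\|_{L^2}\le C\,(p\,\mathbb EZ^2/K)^{1/2}.\tag{A.2}$$
Taking $\Pi=0$ and $K=1$, adding the term $k=0$, and using Lemma 1(ii) proves (i).

For (ii), let $K=\lceil n^{1/(5p)}\rceil$. Let $\Pi$ project onto the span of the real and imaginary parts of the $z_k$ with $|k|_\infty<K$. Its rank is at most $C^pn^{1/5}$. Applying (i) to $Z^2$ and $f^2$ gives $\mathbb E\sup_{\mathcal G^*}|z_f|^2\le C^pn^{-2/5}$. Hence $\mathbb E\sup_{\mathcal G^*}|\varepsilon^\top\Pi z_f|\le C^pn^{-1/10}$. By (A.2), the remaining part contributes at most $C^pn^{-1/(10p)}$. Both terms are $o(1/\log n)$. ∎

**Lemma 3.** *Let $\Delta=\hat w-w$, with $\hat w$ from (3.2). Then $\mathbb E\|\Delta\|^4\le C^p/n$. If $p=o(\sqrt{\log n})$, then $\|\Delta\|^2$ and every $P_j\Delta^2$ are $o_P(n^{-1/2})$.*

*Proof.* The excess population criterion of $\hat w$ is $P(\pi\Delta^2)$. Therefore
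$$\|\Delta\|^2/B_1\le\big|(P_1-P)\{D\Delta(\hat w+w)-2\Delta\}\big|+1/n.$$
Lemma 2(i) gives the first claim. Consequently, with probability tending to one, $\Delta$, $\Delta(\hat w+w)$ and $\Delta^2$ lie in a fixed multiple of $\mathcal G^*$. Lemma 2(ii) gives the other claims. ∎

### A.2 A prior on propensity scores

Suppose that $p>2\theta$. For a small constant $\eta>0$, put
$$R=\lceil n^{3/(2p+2\theta)}\rceil,\quad N=R^p,\quad\alpha=n^{-1/2},\quad M=\lfloor\eta\sqrt nR^{-m}\rfloor,\quad\rho=n^{-\gamma}.$$
Then $M$ and $N/n$ grow as positive powers of $n$, and for large $n$,
$$\alpha M\to0,\qquad MN\le n^2,\qquad\sqrt N/n\asymp R^{-s}\alpha\sqrt M\asymp\rho.\tag{A.3}$$

An *atom* is a random function $\phi(x)=\sqrt2\cos(2\pi k^\top x+\zeta)$. Its frequency $k$ is uniform on $\{1,\dots,R\}^p$, and its phase $\zeta$ is independent and uniform on $[0,2\pi)$. Fix $g_0$ with $\|g_0\|_{\mathcal F}<B$ and let $\pi_0=L(g_0)$. For independent atoms, define
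$$h=\phi_1+\dots+\phi_M,\qquad\pi_h=\pi_0(1+\alpha h).$$
We have $\|\alpha h\|_\infty\to0$ and $\|\alpha h\|_{\mathcal F}\le C\eta$. The logit of $\pi_h$ is
$$g_h=g_0+\log(1+\alpha h)-\log(1-e^{g_0}\alpha h).$$
Expanding in power series gives $\|g_h-g_0\|_{\mathcal F}\le C\eta$. Thus $g_h$ lies in any prescribed neighborhood of $g_0$ once $\eta$ is small. The same holds for $h'=h-\phi_1$. From now on $\eta$ is fixed, and constants may depend on it.

Fix $h'$. Let $\mathbb E'$ denote expectation for a design of size $n'\le n$ with PS $\pi_{h'}$. Let $\Lambda_\phi$ be the likelihood ratio of $\pi_{h'+\phi}$ to $\pi_{h'}$ on this design, and let $\mathbf E_\phi$ average over an atom. The next lemma is a continuous version of the row-sum bound of Derumigny and Schmidt-Hieber (2023), applied to this prior.

**Lemma 4.** *Let $\kappa=1$ if $g_0=0$, and $\kappa=(\log n)^p$ otherwise. For every function $u(\phi)$ and every statistic $F$ of the design,*
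$$\mathbb E'\big(\mathbf E_\phi[u(\phi)(\Lambda_\phi-1)]\big)^2\le\frac{C\kappa}N\mathbf E_\phi u^2,\qquad\mathbf E_\phi\big(\mathbb E'[F(\Lambda_\phi-1)]\big)^2\le\frac{C\kappa}N\mathbb E'F^2.$$

*Proof.* The likelihood ratio of one observation is
$$1+\alpha\pi_0\phi\,\frac{D-\pi_{h'}}{\pi_{h'}(1-\pi_{h'})}.\tag{A.4}$$
Hence
$$\Gamma(\phi,\tilde\phi):=\mathbb E'(\Lambda_\phi-1)(\Lambda_{\tilde\phi}-1)=\Big(1+\alpha^2\int\phi\tilde\phi\,v\Big)^{n'}-1,$$
where $v=e^{g_0}(1+\alpha h')^{-1}(1-e^{g_0}\alpha h')^{-1}$. Let $v_j$ be the Fourier coefficients of $v$ on $[0,1]^p$. Since $n'\alpha^2\le1$ and $v$ is bounded, $|\Gamma|\le C(|v_{k-\tilde k}|+|v_{k+\tilde k}|)$.

We claim that $\sum_{|j|_\infty\le2R}|v_j|\le C\kappa$. If $g_0=0$, this follows from $v=\sum_{l\ge0}(\alpha h')^{2l}$ and $\alpha M\to0$. In general it follows from $\|v\|_{\mathcal F}\le C$ and the one-dimensional bound $|\int_0^1e^{i(a-2\pi j)t}dt|\le C/(1+|j-a/2\pi|)$.

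Thus $\sup_\phi\mathbf E_{\tilde\phi}|\Gamma|\le C\kappa/N$, and Schur's test gives the first inequality. The second is the same bound for the adjoint operator. ∎

## B Proof of Theorem 1

### B.1 Lower bounds

Comparing $\mu=0$ with $\mu=n^{-1/2}$ gives the lower bound $cn^{-1/2}$ for all estimators. It remains to prove (iii) when $p>2\theta$. Let $T\in\mathcal T_q$ have root mean squared error at most $\epsilon$ on $\mathcal P$. We may assume that $q\epsilon\le\rho$.

*Step I: reduction to weights.* Define $\omega_i=D_i\,\mathbb E_{\mu=0}(T\xi_i\mid\mathcal D)$. This is a function of $\mathcal D$ that does not involve $g$. By Bessel's inequality, $\mathbb E_g\sum_i\omega_i^2\le\epsilon^2$ for every $g$ in the model.

Fix $(g,\mu)$. The map $t\mapsto\mathbb E_{g,t\mu}(T\mid\mathcal D)$ is a polynomial of degree at most $q$. By Gaussian integration by parts, its linear coefficient is $\sum_i\omega_i\mu(X_i)$. All its coefficients are integrable, being linear combinations of its values at $q+1$ points of $[-1,1]$.

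The bias under $(g,t\mu)$ is therefore a polynomial in $t$ of degree at most $q$, bounded by $\epsilon$ on $[-1,1]$. Bernstein's inequality for its derivative at zero gives
$$\Big|\mathbb E_g\sum_i\omega_i\mu(X_i)-\int\mu\Big|\le q\epsilon.\tag{B.1}$$

*Step II: the expected weight barely depends on the PS.* Use the prior of Section A.2 with $g_0=0$, and let $\mathbf E$ average over $h$. Given a design of size $n-1$, insert the pair $(x,1)$ at position $i$ and evaluate $\omega_i$. Let $W(x)$ be the sum of these $n$ values, and put $W_h(x)=\mathbb E_hW(x)$. Then
$$\mathbb E_h\sum_i\omega_i\mu(X_i)=\int\mu\pi_hW_h,\qquad\int\pi_h\,\mathbb E_hW^2\le n\,\mathbb E_h\sum_i\omega_i^2\le n\epsilon^2.$$
These relations also hold for $h'$, and both propensity scores exceed $1/4$.

Let $\bar W=\mathbf EW_h$. The Efron–Stein inequality, the second inequality of Lemma 4, and (A.3) give
$$\mathbf E\|W_h-\bar W\|^2\le M\,\mathbf E\|W_h-W_{h'}\|^2\le\frac{CMn\epsilon^2}N\le C\alpha^2M\frac{\epsilon^2}{\rho^2}.$$
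Now average (B.1) over the prior. For any measurable choice of $\mu_h$ in the unit ball of $\mathcal C^s$,
$$\Big|\int\bar W\,\mathbf E(\mu_h\pi_h)-\int\mathbf E\mu_h\Big|\le q\epsilon+C\alpha\sqrt M\,\frac\epsilon\rho\,\sup_h\|\mu_h\|_\infty.\tag{B.2}$$

*Step III: two outcome regressions.* First take $\mu_h\equiv1$. Since $\mathbf E\pi_h=1/2$ and the right side of (B.2) tends to zero, $\int\bar W\ge1$ for large $n$.

Next let $V_R$ be the tensor de la Vallée Poussin kernel on the torus. It is even, has $L^1$ norm at most $3^p$ and coordinate degree at most $2R$, and reproduces $h$ under convolution. Take
$$\mu_h=c_2R^{-s}\,V_R*\operatorname{sign}(h).$$
For small $c_2>0$, Bernstein's inequality for trigonometric polynomials gives $\|\mu_h\|_{\mathcal C^s}\le1$.

The law of $h$ is invariant under a sign change and under translations of the torus. Hence $\mathbf E\mu_h=0$, and $\mathbf E(\mu_h\pi_h)$ is the constant function
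$$\frac\alpha2\,\mathbf E\int\mu_hh=\frac{c_2\alpha}2R^{-s}\,\mathbf E\int|h|\ \ge\ c\rho.$$
Here we used $\mathbf E|h(x)|\ge\sqrt{M/3}$, which follows from $\mathbf Eh(x)^2=M$ and $\mathbf Eh(x)^4\le3M^2$. Since $\|\mu_h\|_\infty\le CR^{-s}$, (B.2) and (A.3) yield $c\rho\le q\epsilon+C\epsilon$. This proves (iii) and the lower bound in (ii).

### B.2 The upper bound in (i)

Let $\tau=\pi\mu$ and compute $\hat w$ on the first of three folds. Choose a function $\check\tau$ with $|\check\tau|\le1$ that minimizes $\sup_{\|f\|_{\mathcal F}\le1}|\int\check\tau f-P_2(DYf)|$ up to $1/n$. Comparison with $\tau$ and Lemma 2(i) give
$$\mathbb E\sup_{\|f\|_{\mathcal F}\le1}\langle\check\tau-\tau,f\rangle^2\le C/n.$$
Consider $T=P_3\{D\hat wY-(D\hat w-1)\hat w\check\tau\}$. Given the first two folds, its variance is at most $C/n$ and its bias is $\langle\Delta,\tau-\check\tau\rangle-\int\pi\Delta^2\check\tau$. Since $\|\Delta\|_{\mathcal F}\le2B_1$, the last display and Lemma 3 show that this bias has mean square at most $C/n$.

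### B.3 The upper bound in (ii)

We apply a second-order correction of the type in Robins et al. (2008), restricted to coefficients selected by level-dependent thresholding. In this subsection, put $R=\max\{n^{1/p},n^{3/(2p+2\theta)}\}$. Then
$$n^{-1}+R^p/n^2+R^{-\theta}n^{-1/2}\le Cn^{-2\gamma}.\tag{B.3}$$

*Step I: a frame adapted to the boundary.* Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(t-j)^2=1$. For $j\in\mathbb Z^p$, define a box and its window by
$$Q=\prod_l[L(j_l-1),L(j_l+1)],\qquad\chi_Q(x)=\prod_l\chi(L^{-1}(x_l)-j_l).$$
Then $|Q|\asymp e^{-|j|_1}$, so $\sum_Q|Q|^t<\infty$ for every $t>0$. Let $A_Q$ be the coordinatewise increasing affine map from $[0,1]^p$ onto $Q$. Each derivative of $\chi_Q\circ A_Q$ is bounded uniformly in $Q$.

The functions $e_k(y)=\cos(2\pi k^\top y)+\sin(2\pi k^\top y)$, $k\in\mathbb Z^p$, form an orthonormal basis of $L^2[0,1]^p$. For $\lambda=(Q,k)$, put $\psi_\lambda=|Q|^{-1/2}\chi_Q\cdot(e_k\circ A_Q^{-1})$. Since $\sum_Q\chi_Q^2=1$ almost everywhere, these functions form a Parseval frame:
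$$f=\sum_\lambda\langle f,\psi_\lambda\rangle\psi_\lambda,\qquad\|f\|^2=\sum_\lambda\langle f,\psi_\lambda\rangle^2,\qquad\Big\|\sum_\lambda c_\lambda\psi_\lambda\Big\|^2\le\sum_\lambda c_\lambda^2.$$
Composition with $A_Q$ increases neither the Barron norm nor the Hölder norm. Lemma 1(i) and Jackson's theorem therefore give, for $K\ge1$,
$$\sum_k(1+|k|_1)^m|\langle f,\psi_{Q,k}\rangle|\le C|Q|^{1/2}\|f\|_{\mathcal F},\qquad\sum_{|k|_1>K}\langle\mu,\psi_{Q,k}\rangle^2\le C|Q|K^{-2s}.\tag{B.4}$$

*Step II: the weights.* Use four folds of size $\lfloor n/4\rfloor$, and compute $\hat w$ on the first. Let $r=\pi\hat w-1=\pi\Delta$. By Lemmas 1(iii) and 3, $\|r\|_{\mathcal F}\le C$ and $\mathbb E\|r\|^4\le C/n$. Given the first fold, $\hat c_{j,\lambda}=P_j\{(D\hat w-1)\psi_\lambda\}$ is unbiased for $c_\lambda=\langle r,\psi_\lambda\rangle$, for $j=2,3$.

Call $Q$ *large* if $|Q|\ge1/n$. For large $Q$, set
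$$K_Q=R|Q|^{1/(p+2\theta)}\ge1,\qquad t_\lambda=n^{-1/2}(|k|_1/K_Q)^m.$$
Let $\mathcal S$ contain the indices with $Q$ large and either $|k|_1\le K_Q$ or $|\hat c_{2,\lambda}|>t_\lambda$. This set is finite. Define
$$\tilde r=\sum_{\lambda\in\mathcal S}\hat c_{3,\lambda}\psi_\lambda,\qquad T=P_4\{D\hat w(1-\tilde r)Y\}\in\mathcal T_1.$$

*Step III: the selected set.* In this step we condition on the first fold. For large $Q$ and fixed $J\ge2$, Rosenthal's inequality gives
$$\mathbb E|\hat c_{j,\lambda}-c_\lambda|^J\le C(n^{-J/2}+n^{1-J}|Q|^{1-J/2})\le Cn^{-J/2}.$$
Let $|k|_1>K_Q$, so that $t_\lambda\ge n^{-1/2}$. Selection requires $|c_\lambda|>t_\lambda/2$ or $|\hat c_{2,\lambda}-c_\lambda|>t_\lambda/2$. Taking $J=p+1$, we get
$$\mathbb P(\lambda\in\mathcal S)\le2\sqrt n|c_\lambda|+C(K_Q/|k|_1)^{p+1}.$$
Thus $\mathbb E|\mathcal S|\le C\sqrt n+C\sum_QK_Q^p\le CR^p$.

We also have $c_\lambda^2\,\mathbb P(\lambda\notin\mathcal S)\le Ct_\lambda|c_\lambda|$. This is immediate if $|c_\lambda|\le2t_\lambda$. Otherwise Chebyshev's inequality bounds the left side by $C/n$.

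Let $d_Q^2$ be the sum of the unselected $c_\lambda^2$ in the box $Q$. For large $Q$, (B.4) gives $\mathbb Ed_Q^2\le Cn^{-1/2}|Q|^{1/2}K_Q^{-m}$. The other boxes satisfy $d_Q^2\le C|Q|$, and their volumes sum to at most $n^{-1/2}\sum_Q|Q|^{1/2}\le Cn^{-1/2}$.

Put $r_{\mathcal S}=\sum_{\lambda\in\mathcal S}c_\lambda\psi_\lambda$. It follows that $\mathbb E\|r-r_{\mathcal S}\|^2\le Cn^{-1/2}$. Cauchy–Schwarz within each box, (B.4) and Minkowski's inequality give
$$\{\mathbb E\langle\mu,r-r_{\mathcal S}\rangle^2\}^{1/2}\le Cn^{-1/4}\sum_{Q\text{ large}}|Q|^{3/4}K_Q^{-\theta/2}+Cn^{-1/2}\le C(R^{-\theta/2}n^{-1/4}+n^{-1/2}).\tag{B.5}$$

*Step IV: the risk.* Given the first three folds, the variance of $T$ is at most $C(1+\|\tilde r\|^2)/n$. Its expectation is at most $C(1+\mathbb E|\mathcal S|/n)/n\le CR^p/n^2$. The conditional bias is $\int\mu\{(1+r)(1-\tilde r)-1\}$, which equals
$$\langle\mu,r-r_{\mathcal S}\rangle-\int\mu r^2+\langle\mu r,r-r_{\mathcal S}\rangle-\langle\mu(1+r),\tilde r-r_{\mathcal S}\rangle.$$
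The first term is bounded by (B.5). The second has mean square at most $C/n$. The third has mean square at most $Cn^{-1/2}\,\mathbb E\|r\|^2\le C/n$.

The fourth inner product equals $(P_3-P)\{(D\hat w-1)u\}$, where $u=\sum_{\lambda\in\mathcal S}\langle\mu(1+r),\psi_\lambda\rangle\psi_\lambda$. This function is independent of the third fold and has $\|u\|\le C$, so the mean square is again at most $C/n$. Now (B.3) completes the proof. ∎

## C Proof of Theorem 2 and the Corollary

Let $\ell(u)=\mathbb E\mathcal L'(u+\xi)$. By Assumption 3, $\ell$ is smooth, satisfies $\ell'>0$, and has a zero $u_0$. The parameter $\beta^*$ is the unique root of $\int\ell(\mu-\beta)=0$. Hence it is continuous in $\mu$, and $|\mu-\beta^*-u_0|\le2$.

Fix $\gamma'>\gamma$. We show that there is $c_1>0$, depending only on $\mathcal L$, such that every nonempty open set $\mathcal N\subset\mathcal P$ satisfies
$$\liminf_n\ \sup_{\mathcal N}\ \mathbb P(|\hat\beta-\beta^*|>n^{-\gamma'})\ge c_1.\tag{C.1}$$

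Choose $(g_0,\mu_0)\in\mathcal N$ with $\|g_0\|_{\mathcal F}<B$ and $\|\mu_0\|_{\mathcal C^s}<1$. Use the prior of Section A.2 around $g_0$, with $\eta$ sufficiently small. Fix $\delta\in(0,\gamma'-\gamma)$ and put
$$\epsilon=\rho n^{-\delta},\qquad\Omega=\Big\{\sum_i\omega_i^2\le\epsilon^2\Big\},\qquad\tilde\omega_i=\omega_i1_\Omega.$$
Let $\mathbf E$ average over both $h$ and the design.

*Step I: weights of small norm leave $h$ unbalanced.* Define
$$G_j=\sum_i\tilde\omega_i\{\phi_j(X_i)-\alpha\},\qquad G=\sum_{j=1}^MG_j=\sum_i\tilde\omega_i\{h(X_i)-\alpha M\}.$$
We claim that
$$\mathbf E|G|=o(\alpha M).\tag{C.2}$$

We first bound $\mathbf EG_1^2$. The covariance function of an atom is $\Xi(x)=N^{-1}\sum_k\cos(2\pi k^\top x)$. It satisfies $|\Xi|\le1$, and the $L^1$ bound for the Dirichlet kernel gives $\int|\Xi|\le C(\log n)^p/N\le1/n$. Thus $\mathbb E'\exp\{\sum_{j\ne i}|\Xi(X_i-X_j)|\}\le e^2$, and Jensen's inequality gives $\mathbb E'\max_i\sum_j|\Xi(X_i-X_j)|\le3+\log n$. By Schur's test,
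$$\mathbb E'\mathbf E_\phi\Big(\sum_i\tilde\omega_i\{\phi(X_i)-\alpha\}\Big)^2\le C\epsilon^2\log n.$$

To obtain $\mathbf EG_1^2$, we insert the factor $\Lambda_\phi$ and average over $h'$. By (A.4), $\mathbb E'\Lambda_\phi^J\le(1+C_J/n)^n$ is bounded for every fixed $J$. Also $|G_1|\le3\sqrt n\,\epsilon$. Splitting at $\Lambda_\phi=n^{\delta/2}$ and taking $J$ large, we obtain
$$\mathbf EG_1^2\le C\epsilon^2n^\delta.$$

Let $z_0=\sqrt M\epsilon n^{\delta/2}$, which is $o(\alpha M)$ by (A.3). Put $\Phi(z)=\max\{-1,\min(1,z/z_0)\}$. Then $|z|\le z_0+z\Phi(z)$, and $\Phi$ has Lipschitz constant $1/z_0$. By exchangeability of the atoms,
$$\mathbf E|G|\le z_0+M\,\mathbf E\{G_1\Phi(G)\}\le Cz_0+M\,\mathbf E\{G_1\Phi(G-G_1)\}.\tag{C.3}$$

The variable $G-G_1$ is a function of $h'$ and the design. Put $V_i=D_i\,\mathbf E_\phi[\Lambda_\phi\{\phi(X_i)-\alpha\}]$. A change of measure and Cauchy–Schwarz give
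$$\mathbf E\{G_1\Phi(G-G_1)\}=\mathbf E_{h'}\mathbb E'\Big\{\Phi(G-G_1)\sum_i\tilde\omega_iV_i\Big\}\le\epsilon\,(n\,\mathbf E_{h'}\mathbb E'V_1^2)^{1/2}.$$
When $(X_1,D_1)=(x,1)$, we have $V_1=\mathbf E_\phi\{u(\phi)\Lambda_\phi^-\}$. Here $\Lambda^-_\phi$ is the likelihood ratio of the other $n-1$ units, and
$$u(\phi)=\Big\{1+\frac{\alpha\phi(x)}{1+\alpha h'(x)}\Big\}\{\phi(x)-\alpha\},\qquad\mathbf E_\phi u=-\frac{\alpha^2h'(x)}{1+\alpha h'(x)}.$$
Since $u$ is bounded, the first inequality of Lemma 4 and (A.3) give
$$\mathbf E_{h'}\mathbb E'V_1^2\le C(\alpha^4M+\kappa/N)\le C\kappa/N.$$
The last term of (C.3) is therefore at most $CM\epsilon(n\kappa/N)^{1/2}\le C\alpha Mn^{-\delta}\sqrt\kappa$. This proves (C.2).

*Step II: the outcome regressions.* Let $\beta_0$ be the parameter at $\mu_0$, and put $b=R^{-s}/(\sqrt M\log n)$. Hoeffding's inequality on a grid of polynomial size shows that $\|h\|_\infty\le\sqrt M(\log n)^{3/4}$ with probability tending to one. We discard the complementary event, as well as the event that no unit is treated. Bernstein's inequality then gives $\|bh\|_{\mathcal C^s}\to0$ uniformly.

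Define
$$\mu_\pm=\beta_0+\ell^{-1}\{\ell(\mu_0-\beta_0)\pm bh\}.$$
Then
$$\mu_\pm-\mu_0=\pm bh\int_0^1(\ell^{-1})'\{\ell(\mu_0-\beta_0)\pm tbh\}\,dt,$$
and the integral is bounded in $\mathcal C^s$. Hence $(g_h,\mu_\pm)\in\mathcal N$ for large $n$. Since $\int h=0$, both laws have $\beta^*=\beta_0$. Choose the sign uniformly at random.

*Step III: the estimating equation.* Let $\Psi(\beta)=\sum_i\omega_i\mathcal L'(Y_i-\beta)$. Given $h$, the sign and the design, $\Psi(\beta_0)$ has mean
$$\sum_i\omega_i\,\ell(\mu_0(X_i)-\beta_0)\pm b\sum_i\omega_ih(X_i).$$
Its variance is at least $c\sum_i\omega_i^2$, and its fourth central moment is at most $C(\sum_i\omega_i^2)^2$. These two constants depend only on $\mathcal L$. By the Paley–Zygmund inequality, $\Psi(\beta_0)^2$ is at least half its conditional mean with conditional probability at least some $2c_1>0$.

With probability tending to one, this conditional mean is at least $c\epsilon^2$ for at least one of the two signs. Off $\Omega$, this follows from the variance bound. On $\Omega$, (C.2) gives $b\sum_i\omega_ih(X_i)\ge b\alpha M/2\asymp\rho/\log n$, which exceeds $\epsilon$. Therefore
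$$\mathbb P\{|\Psi(\beta_0)|\ge c\epsilon\}\ge c_1-o(1).$$

Suppose that $|\hat\beta-\beta_0|\le t:=n^{-\gamma'}$. By convexity, $\Psi(\beta_0-2t)\ge0\ge\Psi(\beta_0+2t)$, and so
$$|\Psi(\beta_0)|\le\Psi(\beta_0-2t)-\Psi(\beta_0+2t).$$
The right side is always nonnegative and has mean at most $Ct=o(\epsilon)$. By Markov's inequality, $\mathbb P(|\hat\beta-\beta_0|>t)\ge c_1-o(1)$ under our mixture of laws in $\mathcal N$. This proves (C.1).

*Step IV: the category argument.* Let $F_J$ be the set of laws such that $\mathbb P(|\hat\beta-\beta^*|>n^{-\gamma'})\le c_1/2$ for all $n\ge J$. The law of each finite sample is continuous in $(g,\mu)$ for total variation, and $\beta^*$ is continuous. By Fatou's lemma, $F_J$ is closed. By (C.1), it has empty interior. Taking the union over $J$ and over rational $\gamma'>\gamma$ proves Theorem 2 with $c=c_1/2$.

For the Corollary, fix $p_0>2\theta$ whose exponent $\gamma$ is less than $1/4+\delta$. Restrict $g$ and $\mu$ to depend on the first $p_0$ coordinates, and absorb the others into $U$. Then apply Theorem 1 and (C.1) in dimension $p_0$. ∎

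## D Proof of Theorem 3

We analyze one of the three rotations. Write $Z=Z(\beta^*)$, $\tau=\pi\mathcal E(\cdot,\beta^*)$ and $\tilde\tau=\pi\mathcal E(\cdot,\tilde\beta)$.

*Step I: the preliminary estimates.* By Lemma 3 and Cauchy–Schwarz,
$$P_1\{D\hat wZ(\beta^*\pm n^{-1/4})\}=\mp Hn^{-1/4}+o_P(n^{-1/4}).$$
By convexity, $|\tilde\beta-\beta^*|\le n^{-1/4}$ with probability tending to one. On this event, $\|\tilde\tau-\tau\|_\infty\le C_0n^{-1/4}$ and $|\tilde\tau|\le C_0$.

Apply Lemma 2(i) to $f^2$. With probability tending to one,
$$\{f:\|f\|_{\mathcal F}\le1,\ \|f\|\le n^{-1/5}/2\}\subset\mathcal G\subset\mathcal G^*.$$
Given the first fold, $P(\tilde\tau f)=P\{DZ(\tilde\beta)f\}$. Lemma 2(ii) on the other two folds thus shows that the values $\tilde\tau(X_i)$ satisfy (3.3) with probability tending to one. In that case,
$$\sup_{f\in\mathcal G}|P_3\{(\hat\tau-\tilde\tau)f\}|\le\frac2{\sqrt n\log n},\qquad P_3\hat\tau^2\le P_3\tilde\tau^2.\tag{D.1}$$

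*Step II: the score at $\beta^*$.* With $\hat S$ as in Section 5,
$$\hat S(\beta^*)-S=D\Delta(Z-\hat w\hat\tau)-(Dw-1)(\hat w\hat\tau-w\tau).\tag{D.2}$$
Condition on the first two folds and on the confounders of the third. This fixes $\Delta$ and $\hat\tau$. The $P_3$-average of the first term in (D.2) has variance at most $CP_3\Delta^2/n$ and mean
$$P_3\{\Delta(\tau-\tilde\tau)\}+P_3\{\Delta(\tilde\tau-\hat\tau)\}-P_3(\pi\Delta^2\hat\tau).$$
Each summand is $o_P(n^{-1/2})$. For the first and third, use Lemma 3 and Step I. For the second, use (D.1), noting that $\Delta/(2B_1)\in\mathcal G$ with probability tending to one.

The average of the second term in (D.2) has conditional mean zero. Its conditional variance is at most $Cn^{-1}P_3(\hat w\hat\tau-w\tau)^2\le C/n$. Combining the three rotations gives $P_n\hat S(\beta^*)=O_P(n^{-1/2})$.

Under (4.1), choose $f_n$ with $\|f_n\|_{\mathcal F}\le\sqrt n$ and $\|f_n-\tau\|\to0$. Then $f_n/\sqrt n\in\mathcal G$ with probability tending to one, and (D.1) gives
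$$P_3(\hat\tau-\tilde\tau)^2\le2P_3\{\tilde\tau(\tilde\tau-\hat\tau)\}\le\frac4{\log n}+4C_0P_3|\tilde\tau-f_n|=o_P(1).$$
Consequently,
$$P_n\hat S(\beta^*)=P_nS+o_P(n^{-1/2}),\qquad P_n\{\hat S(\beta^*)-S\}^2=o_P(1).\tag{D.3}$$

*Step III: the minimizer.* Since $Z(\beta)$ is monotone in $\beta$, Assumption 4(ii) gives $\mathbb E|Z(\beta)-Z|\le C_0|\beta-\beta^*|$. With the fourth moment bound, this implies $\mathbb E\{Z(\beta)-Z\}^2\to0$ as $\beta\to\beta^*$, uniformly in $n$.

Fix $u\in\mathbb R$ and condition on the first fold. The average $P_3[D\hat w\{Z(\beta^*+u/\sqrt n)-Z\}]$ has variance $o(1/n)$. Since $\pi\hat w=1+\pi\Delta$, its mean is $-Hu/\sqrt n+o_P(n^{-1/2})$. Hence
$$\sqrt n\,P_n\hat S(\beta^*+u/\sqrt n)=\sqrt n\,P_n\hat S(\beta^*)-Hu+o_P(1).$$
The left side is monotone in $u$ and $c_0\le H\le C_0$, so the remainder is uniform on bounded sets. Moreover, $-nP_n\hat S(\beta)$ is a subgradient of the convex objective defining $\hat\beta^+$. It follows that a minimizer exists with probability tending to one, and
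$$\sqrt n(\hat\beta^+-\beta^*)=H^{-1}\sqrt n\,P_n\hat S(\beta^*)+o_P(1).$$
Step II now proves both assertions of Theorem 3. The coverage statement in Section 5 follows from (D.3), the bounded fourth moment of $S$, and Lyapunov's central limit theorem. ∎
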